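\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\var{\mbox{\rm var}}
\def\cov{\mbox{\rm cov}}

\begin{document}

\title{On the Inadmissibility of Steel's Test and Other Pairwise Wilcoxon Tests in Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several samples can be compared by ranking them two at a time, as in Steel's test, or by ranking them jointly. This note shows that admissibility separates the two methods. The number of samples is fixed and at least three, their sizes grow proportionally, and the sampled distributions are arbitrary, so that ties can occur. A region in the space of standardized pairwise Wilcoxon statistics, equal to the closure of its interior, is the limiting acceptance region of admissible tests if and only if it is convex and depends only on the joint rank sums. In particular the Steel, Dwass--Steel and Jonckheere--Terpstra tests of any fixed level below $1/2$ are inadmissible in all large samples, also when only continuous distributions are allowed. Each is dominated at all distributions by a randomized rank test with exactly the same conditional size. On three or more ordered categories, with probabilities bounded away from zero, that test detects every alternative at a large multiple of the distance $\sqrt{\log N/N}$, where $N$ is the total sample size. No dominating test improves on this order. Finally, joint ranks studentized pair by pair give an admissible procedure with strong familywise error control at all sample sizes and the local asymptotic power of Steel's test.

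\begin{flushleft}
{\bf Keywords}: Admissibility, Multiple Comparisons, Joint Ranking, Pairwise Ranking, Ties

{\bf AMS Subject Classifications}: 62G10, 62C15, 62J15
\end{flushleft}
\end{abstract}

\section{Introduction and Review}

There are two classical ways to carry the Wilcoxon test over to several samples. The tests of \cite{Steel59}, \cite{Steel60}, \cite{Dwass60}, \cite{Terpstra52} and \cite{Jonckheere54} rank each pair of samples separately. The Kruskal--Wallis test and the comparisons of \cite{Dunn64} use one ranking of all observations. Scholz \cite{Scholz23} supplied the conditional moments and the limit theory for Steel's test in the presence of ties. In the Appendix of that note he raised the question of how the two kinds of ranking compare.

Efficiency calculations have not decided this. For continuous data the two kinds of statistic are asymptotically equivalent near the hypothesis, see \cite{KoziolReid77}. In approximate Bahadur efficiency either can be ahead, depending on which populations are compared, see \cite{FairleyPearl84}. The usual arguments favor pairwise ranking. A joint rank comparison of two samples is affected by the other samples, see \cite{Brunner18}, and the standard joint rank procedures can exceed their level when only some populations are equal, see \cite{Oude80}.

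We ask instead whether a test can be improved uniformly, and we answer this in large samples for all tests that have a limiting acceptance region in terms of the pairwise Wilcoxon statistics. Admissible tests have exactly the convex regions in the joint rank sums as their limits (Theorem~\ref{th:class}). A test with any other limit can be made consistent against all alternatives with a large enough common finite support. This costs no size and no power at any distribution. For the familiar pairwise tests three support points suffice, and we find the order of the distance from the hypothesis at which the gain sets in (Theorems~\ref{th:max} and~\ref{th:lower}). The closed version of Steel's procedure can likewise be improved for every individual comparison (Corollary~\ref{cor}). On the other side, the faulty error control of joint ranking can be repaired without giving up admissibility (Theorem~\ref{th:fix}).

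The link between admissibility and convex conditional acceptance regions is due to \cite{MatthesTruax67}, following \cite{Birnbaum55} and \cite{Stein56}. The closest earlier work is its application to ordered contingency tables in \cite{CS91}, \cite{CS92} and \cite{BergerSackrowitz97}, where common trend tests are improved in particular tables by moving rejection probability outward. We use the same device. The splitting of pairwise statistics into a joint rank part and a circular part is that of \cite{BrownHett02}. The new point is that the circular part, although negligible in distribution, can be changed at will by averaging tables.

Two limitations should be stated at the outset. The admissibility statements use discrete alternatives, and we make none for the model of continuous distributions alone. Also, the improved tests are randomized, and for the familiar tests their gain vanishes at contiguous alternatives on finitely many categories.

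\section{Assumptions and Notation}

We observe $K+1$ independent samples of sizes $n_0,\ldots,n_K$ from arbitrary distributions $F_0,\ldots,F_K$ on the line. Here $K\ge2$ is fixed and $N=\sum n_i$. The hypothesis is $H:F_0=\ldots=F_K$. A test $\psi$ {\em dominates} $\varphi$ if $E\psi\le E\varphi$ under $H$ and $E\psi\ge E\varphi$ at all alternatives, with strict inequality somewhere. If no test dominates $\varphi$, then $\varphi$ is {\em admissible}.

Let $u_1<\ldots<u_e$ be the distinct pooled values and $d=(d_1,\ldots,d_e)$ their multiplicities, the tie pattern. Let $t_{i\nu}$ count the occurrences of $u_\nu$ in sample $i$. The {\em table} $t=(t_{i\nu})$ has row sums $n_i$ and column sums $d_\nu$, and a {\em rank test} is a function of $t$. Under $H$, or under random assignment of ineffective treatments, the conditional distribution of $t$ given $d$ is
\[
P_d(t)=\frac{\prod_i n_i!\prod_\nu d_\nu!}{N!\prod_{i,\nu}t_{i\nu}!}.
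\]
A nonnegative real array with the same margins is called a {\em real table}. As in \cite{Scholz23} we use the conditions

\smallskip
\noindent $C_1$:\quad $n_i/N\to\rho_i>0$ for $i=0,\ldots,K$,\\
$C_2$:\quad $\max_\nu d_\nu/N$ stays bounded away from 1.
\smallskip

\noindent Condition $C_1$ is assumed in all asymptotic statements.

Write $f_i=(t_{i1},\ldots,t_{ie})/n_i$ and $p=d/N$, and introduce the skew form
\[
\omega(f,g)=\sum_{\nu<\nu'}(f_\nu g_{\nu'}-f_{\nu'}g_\nu).
\]
If $W_{ij}$ is the Mann--Whitney statistic of sample $j$ against sample $i$, with ties counted one half, then
\[
A_{ij}=\frac{2W_{ij}}{n_in_j}-1=\omega(f_i,f_j).
\]
Give $u_\nu$ the score $b_\nu=2(p_1+\ldots+p_{\nu-1})+p_\nu-1$, which is its centered joint midrank times $2/N$. The mean score in sample $i$ and the variance of all $N$ scores are
\[
\bar b_i=\omega(p,f_i)=\sum_k\frac{n_k}{N}A_{ki}
\qquad\mbox{and}\qquad
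s^2=\frac13\Big(1-\sum_\nu p_\nu^3\Big).
\]
The standardized pairwise statistics form the skew matrix $Z=\sqrt N A/s$, with $Z=0$ if $s=0$. These definitions also apply to real tables.

Let $\Omega$ be a set of skew matrices that is the closure of its interior. Rank tests $\varphi_N$ have {\em limit region} $\Omega$ if the following holds along every sequence of tables with $N\to\infty$, $C_2$ and $Z\to z$: eventually $\varphi_N=0$ if $z$ is interior to $\Omega$, and eventually $\varphi_N=1$ if $z\notin\Omega$.

\section{Cycles and Convexity}

With $\delta_i=f_i-p$, bilinearity gives the exact decomposition
\begin{equation}
A_{ij}=\bar b_j-\bar b_i+\omega(\delta_i,\delta_j).
\label{decomp}
\end{equation}
For a fixed tie pattern the joint rank part is linear in the table, and the remainder is quadratic. The remainder equals $\sum_k(n_k/N)(A_{ij}+A_{jk}+A_{ki})$, so it measures circularity among the comparisons.

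The moment formulas of \cite{Scholz23} give, for distinct $i,j,k$ and uniformly in $d$,
\[
\var(A_{ij})=s^2(1/n_i+1/n_j)+O(N^{-2}),\qquad
\cov(A_{ij},A_{ik})=s^2/n_i+O(N^{-2}).
\]
Thus the remainder has mean 0 and variance $O(N^{-2})$ under $P_d$. By the permutation central limit theorem \cite{Hajek61}, under $C_2$
\begin{equation}
Z\stackrel{\cal L}{\longrightarrow}(\xi_j-\xi_i)_{i,j}
\quad\mbox{with independent }\xi_i\sim{\cal N}(0,1/\rho_i).
\label{clt}
\end{equation}

We need (\ref{decomp}) in limiting form. For $r,q\in\mathbb R^{K+1}$ put $(\partial r)_{ij}=r_j-r_i$ and $(r\wedge q)_{ij}=r_iq_j-r_jq_i$. For skew $z$ put $r(z)_j=\sum_i\rho_iz_{ij}$, and call ${\cal C}=\{\gamma:r(\gamma)=0\}$ the space of {\em cycles}. Then $r(z)\in\rho^\perp$ and $z-\partial r(z)\in{\cal C}$. A cycle has its range in $\rho^\perp$. By the normal form of skew matrices it is therefore a sum of at most $\lfloor K/2\rfloor$ cycles $r\wedge q$ with $r,q\in\rho^\perp$. A region depends only on the joint rank sums exactly when $\Omega+{\cal C}=\Omega$.

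All improvements with ties will be of the following kind. Fix $d$, and let $\mu$ be a measure on its tables, with mass $m$ and with a table $t^0$ as its mean. On this tie pattern set
\begin{equation}
\psi(t)=\varphi(t)+\frac{\mu(t)-m I_{\{t=t^0\}}}{P_d(t)}.
\label{move}
\end{equation}
This leaves the conditional size unchanged. Let $g_i$ be the density of $F_i$ with respect to $Q=\sum F_i$, and let $g^t=\prod_{i,\nu}g_i(u_\nu)^{t_{i\nu}}$. Since $Q^N$ is permutation invariant,
\begin{equation}
E(\psi-\varphi)=\int_{\{{\rm tie\ pattern}\ d\}}
\Big(\sum_t\mu(t)g^t-mg^{t^0}\Big)dQ^N\ge0
\label{gain}
\end{equation}
by the inequality of the arithmetic and geometric means. This holds for all $F_0,\ldots,F_K$.

The next lemma is the criterion of \cite{MatthesTruax67} in the present setting.

\begin{lemma}\label{lem:MT}
A nonrandomized rank test is admissible if and only if, for every tie pattern, no rejected table lies in the convex hull of the accepted tables.
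\end{lemma}

\begin{proof}
If a rejected $t^0$ lies in that hull, use (\ref{move}) with small $m$. The gain is positive for suitable discrete distributions.

Conversely, let $\psi$ be at least as good as $\varphi$. We may take $\psi$ symmetric within samples. Restrict all distributions to a fixed finite set, so that $D=\psi-\varphi$ is a function of the table, with empty columns now allowed. Taking the probabilities in row $i$ proportional to $\exp(\theta_{i\nu})$ and using continuity, we get
\begin{equation}
\sum_t\frac{D(t)\exp(\theta\cdot t)}{\prod t_{i\nu}!}\ge0
\label{laplace}
\end{equation}
for all arrays $\theta$, with equality when all rows of $\theta$ agree.

Suppose $D\not\equiv0$. Among the column sum vectors of tables with $D\ne0$, let $d$ be the unique maximizer of some linear function $\eta\cdot d$. Add a large multiple of $\eta$ to every row of $\theta$. In the limit, (\ref{laplace}) holds with the sum restricted to the pattern $d$, and with equality at $\theta=0$. Some table $t^0$ of this pattern then has $D(t^0)<0$, so it is rejected. Positive terms come only from accepted tables. Choose $\theta$ with $\theta\cdot t^0>\theta\cdot t$ for all accepted $t$ of this pattern. A large multiple of $\theta$ makes the restricted sum negative, a contradiction. Every sample point lies in some finite support, so $D\equiv0$.
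\end{proof}

Thus the nonrandomized conditional Kruskal--Wallis test and the tests based on maxima of joint rank contrasts are admissible at all sample sizes.

\section{Admissible Limit Regions}

Write $\|\cdot\|$ for the $\ell_1$ norm. We call $\varphi_N$ {\em improvable from $e_0$ categories at rate $a_N$} if there are rank tests $\psi_N$ with the following properties.

\begin{itemize}
\item[(i)] For every tie pattern $\psi_N$ and $\varphi_N$ have the same conditional size, and $E\psi_N\ge E\varphi_N$ for all $F_0,\ldots,F_K$.
\item[(ii)] From some $N$ on, $E\psi_N>E\varphi_N$ at every alternative whose $F_i$ are discrete with the same set of at least $e_0$ atoms.
\item[(iii)] For every $e\ge e_0$ and $\epsilon>0$ there is an $M$ such that $E\psi_N\to1$ uniformly over the alternatives on $e$ common points with all probabilities at least $\epsilon$ and $\max_{i,j}\|F_i-F_j\|^2\ge Ma_N/N$.
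\end{itemize}

By (i), such an improvement makes no use of any gap between the attained size and the nominal level.

\begin{theorem}\label{th:class}
Let $\Omega$ be the closure of its interior.
\begin{itemize}
\item[(a)] If $\Omega$ is convex and $\Omega+{\cal C}=\Omega$, then it is the limit region of joint rank tests that are admissible for every $N$.
\item[(b)] Otherwise every sequence $\varphi_N$ with limit region $\Omega$ is improvable from $2K+2$ categories at rate $\sqrt N$. In particular $\varphi_N$ is inadmissible for all large $N$.
\item[(c)] In case (b), $\varphi_N$ is for large $N$ also dominated by a rank test in the model of continuous distributions, with a strict gain at some stochastically ordered alternative.
\end{itemize}
\end{theorem}

For (a), accept when $\sqrt N\,\partial\bar b/s\in\Omega$, reading this matrix as 0 when $s=0$. Lemma~\ref{lem:MT} applies. If $Z\to z$, then $\sqrt N\,\partial\bar b/s\to\partial r(z)\in z+{\cal C}$, so the limit region is $\Omega$. Parts (b) and (c) are proved in the Appendix. They cover, for example, every nonempty bounded region, such as that of the pairwise version of the Kruskal--Wallis test in \cite{Fligner85}.

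More can be said about {\em maximum tests}. These reject when $\max_{h\le S}\ell_h^{N,d}(Z)>1$ and accept when this maximum is below 1. Here $S$ is fixed, and the linear forms $\ell_h^{N,d}$ converge to forms $\ell_h$ along all sequences of tie patterns satisfying $C_2$. The limit region is $\{\max_h\ell_h\le1\}$. Consider the condition

\smallskip
\noindent $C_3$:\quad one form, say $\ell_1$, does not vanish on ${\cal C}$, and there is an $r^\ast$ with $\ell_1(\partial r^\ast)=1>\ell_h(\partial r^\ast)$ for all $h\ne1$.
\smallskip

\begin{theorem}\label{th:max}
Maximum tests satisfying $C_3$ are improvable from three categories at rate $\log N$.
\end{theorem}

The proof is in the Appendix. Three is the least possible number for nonrandomized tests that accept, say, at equality. With two categories the quadratic term in (\ref{decomp}) vanishes, and the proof of Lemma~\ref{lem:MT} shows that no gain is possible.

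By the {\em standard tests} we mean those listed below, at a fixed level $\alpha\in(0,1/2)$. Their critical values may come from $P_d$ or from the normal approximation with the exact conditional moments. By (\ref{clt}) the standardized critical values have a limit $c>0$. Put $\sigma_{ij}^2=1/\rho_i+1/\rho_j$, and let $\gamma$ be the cycle with $\gamma_{01}=\rho_2$, $\gamma_{12}=\rho_0$, $\gamma_{20}=\rho_1$ and zeros for all other pairs.

\begin{itemize}
\item Steel's one-sided and two-sided tests have the forms $\pm z_{0i}/(c\sigma_{0i})$, with one or both signs. Take $r_1^\ast=\pm c\sigma_{01}$ and all other $r_i^\ast=0$.
\item The Dwass--Steel test of all pairs has the forms $\pm z_{ij}/(c\sigma_{ij})$, $i<j$. Take $r_0^\ast=-c/(\rho_0\sigma_{01})$, $r_1^\ast=c/(\rho_1\sigma_{01})$ and all other $r_i^\ast=0$. Only the form $z_{01}/(c\sigma_{01})$ reaches 1, because $\sigma_{ij}\sigma_{ik}>1/\rho_i$.
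\item The Jonckheere--Terpstra test has a single form, a positive multiple of $\sum_{i<j}\rho_i\rho_jz_{ij}$. Take $r^\ast$ increasing and suitably scaled. At $\gamma$ the sum equals $\rho_0\rho_1\rho_2$.
\end{itemize}

In each case $\ell_1(\gamma)\ne0$ and $C_3$ holds. Thus Theorem~\ref{th:max} and Theorem~\ref{th:class}(c) apply to all standard tests.

\section{An Example}

The samples need not be large. Take four groups of six, the design of the example in \cite{Steel59} and \cite{Scholz23}, and the following tables with tie pattern $(4,8,8,4)$.

\begin{center}
\begin{tabular}{l|cccc|c||cccc|c||cccc|c}
&\multicolumn{4}{c|}{$t^-$}&$W_{0i}$&\multicolumn{4}{c|}{$t^0$}&$W_{0i}$&\multicolumn{4}{c|}{$t^+$}&$W_{0i}$\\ \hline
$i=0$&0&6&0&0& &0&5&1&0& &0&4&2&0& \\
$i=1$&0&2&0&4&30&0&1&3&2&31&0&0&6&0&30\\
$i=2$&2&0&4&0&24&2&1&2&1&19.5&2&2&0&2&16\\
$i=3$&2&0&4&0&24&2&1&2&1&19.5&2&2&0&2&16
\end{tabular}
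\end{center}

By the formulas of \cite{Scholz23} the $W_{0i}$ have mean 18, standard deviation $5.916$ and correlation $0.484$. Steel's one-sided statistic is thus $2.197$ at $t^0$ and $2.028$ at $t^\pm$. The 5\% point of the normal approximation lies between $2.06$, the value for correlation $1/2$ in \cite{Dunnett55}, and the Bonferroni value $2.13$. The test accepts $t^-$ and $t^+$ but rejects their midpoint $t^0$.

The three tables arise from $3375$, $11664000$ and $121500$ arrangements, respectively. Change the test so that it always rejects $t^-$, rejects $t^+$ with probability $1/36$, and accepts $t^0$ with probability $1/1728$. The size stays the same, and by (\ref{gain}) no power is lost anywhere. On four categories with probabilities $g_{i\nu}$ the power rises by
\[
3375\Big(\sqrt{g^{t^+}}-\sqrt{g^{t^-}}\Big)^2 .
\]

\section{Size of the Improvement}

The gain in the example is tiny, but that in Theorem~\ref{th:max} is not. Let $F_0=(\frac13,\frac13,\frac13)$ and $F_i=(\frac13+h,\frac13-2h,\frac13+h)$ for $i\ge1$, where $h$ is a large multiple of $\sqrt{\log N/N}$. All $A_{ij}$ have mean zero and (\ref{clt}) still holds, so the power of each standard test tends to $\alpha$. The power of the dominating test tends to 1. At stochastically ordered alternatives that far from $H$ both versions of Steel's test directed at them already have power near 1. The gain there is positive but small.

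Closer to the hypothesis nothing substantial can be gained. Let $\chi^2(F,p)=\sum_\nu(F\{u_\nu\}-p_\nu)^2/p_\nu$.

\begin{theorem}\label{th:lower}
Let $\varphi_N$ be a standard test and $p^0$ a distribution with positive probabilities on $e\ge2$ points. Let $E_0$ denote expectation when all $F_i=p^0$. Suppose that the tests $\psi_N$ satisfy $E_0\psi_N\le E_0\varphi_N$, and $E\psi_N\ge E\varphi_N$ at all alternatives on these points. Then
\[
E_0|\psi_N-\varphi_N|=O(N^{-1/7}),
\]
and $E\psi_N-E\varphi_N\to0$ uniformly over the alternatives on these points with $\sum_in_i\chi^2(F_i,p^0)\le\frac18\log N$.
\end{theorem}

The proof is in the Appendix. Applied to the alternatives just described, it shows that the rate $\log N$ in Theorem~\ref{th:max} cannot be replaced by $o(\log N)$ for any standard test.

\section{Simultaneous Tests}

Steel's test is mostly used to decide the individual hypotheses $H_i:F_i=F_0$. A procedure has {\em strong control} if, for all $F_0,\ldots,F_K$, it rejects some true $H_i$ with probability at most $\alpha$. The closure principle of \cite{Marcus76} provides this. For each nonempty $J\subset\{1,\ldots,K\}$ one applies the exact conditional Steel test to the samples in $\{0\}\cup J$. One rejects $H_i$ if all tests with $i\in J$ reject.

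\begin{corollary}\label{cor}
Let $\alpha\in(0,1/2)$. For all large $N$ there is a procedure with strong control that rejects each $H_i$ with at least the probability of the closed Steel procedure, at all distributions. For every $i$ the probability is strictly larger at each alternative whose distributions are discrete with the same set of at least three atoms.
\end{corollary}

This is shown in the Appendix, after Theorem~\ref{th:max}.

Strong control and admissibility are nevertheless compatible. Let $v_i$ be the variance of the {\em joint} midrank scores over the $n_0+n_i$ observations of samples 0 and $i$, with divisor $n_0+n_i$. Put
\[
T_i=\frac{\bar b_i-\bar b_0}{\sqrt{(v_i+N^{-1/2})(1/n_0+1/n_i)}}
\]
and reject $H_i$ when $T_i>c_N$. Here $c_N$ is the least nonnegative number such that $P(\max_{j\in J}T_j>c_N)\le\alpha$ for every nonempty $J$ and every list of scores in $[-1,1]$ that is split at random among the groups $\{0\}\cup J$. For the two-sided version use $|T_i|$ throughout. Studentized joint rankings are known to give asymptotic error control, see \cite{Konietschke12}. The point of this form is its convexity.

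\begin{theorem}\label{th:fix}
For all sample sizes this procedure has strong control. Each of its tests is admissible for $H_i$ against $F_i\ne F_0$, and their union is admissible for $H$. Under $C_1$ and for $\alpha\in(0,1/2)$, $c_N$ tends to the limiting critical value $c$ of Steel's test. The decisions then agree with those of Steel's single-step procedure with probability tending to one, under any fixed nondegenerate common distribution and under alternatives contiguous to it.
\end{theorem}

\begin{proof}
Let $J$ index the true hypotheses. Condition on the pooled values of the samples in $\{0\}\cup J$ and on all other samples. The scores are then fixed and are split at random among $\{0\}\cup J$, which gives strong control.

For fixed $d$, $v_i$ is a linear function of the table minus the square of another. Hence $v_i$ and $\sqrt{v_i+N^{-1/2}}$ are concave. The sets $\{T_i\le c_N\}$, $\{|T_i|\le c_N\}$ and their intersections are therefore convex, and Lemma~\ref{lem:MT} applies. A competitor for testing $H_i$ satisfies (\ref{laplace}) by continuity, so the proof of the lemma covers it too.

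To find the limit of $c_N$, fix $J$ and take any sequence of score lists, with variances $V_N$. Along a subsequence with $V_N\le N^{-3/4}$ we have $ET_j^2=O(V_NN^{1/2})\to0$. Along one with $V_N>N^{-3/4}$ the largest squared centered score is $o(NV_N)$, so the central limit theorem of \cite{Hajek61} applies to the group means. Also $v_j/V_N\to1$ in probability, since the sample second moment about the mean of the list has variance $O(V_N/N)=o(V_N^2)$. Up to a common factor of at most 1, the $T_j$ then converge jointly to $(\xi_j-\xi_0)/\sigma_{0j}$, $j\in J$. This gives $\limsup c_N\le c$. Untied ranks with $J=\{1,\ldots,K\}$ give $\liminf c_N\ge c$.

Under a nondegenerate common distribution, $s$ has a positive limit, $v_i/s^2\to1$, and the last term of (\ref{decomp}) is $O_P(1/N)$. Thus $T_i$ differs from Steel's standardized statistic by $o_P(1)$. The last claim follows from (\ref{clt}) and contiguity.
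\end{proof}

We have no convenient way to compute $c_N$. If it is replaced by $c$, which is Dunnett's constant, the same proof gives admissibility and asymptotic strong control, uniformly over all distributions.

\section*{Appendix}

The distance between real tables is the largest difference of entries. Under $C_1$ and $C_2$, $Z$ is Lipschitz in this distance with constant $O(N^{-1/2})$ when $e$ is fixed.

\begin{lemma}\label{lem:round}
Every real table is a convex combination of tables in which each entry, and each initial partial sum of a row, is the corresponding real quantity rounded up or down.
\end{lemma}

\begin{proof}
The initial segments of rows, together with the single cells, form a laminar family. So do the columns. The incidence matrix of a union of two laminar families is totally unimodular, see \cite{Schrijver03}, Chapter 41. The polytope given by the margins and the rounding bounds thus has integer vertices.
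\end{proof}

Let
\[
G(t)=\sum_{i,\nu}t_{i\nu}\log\frac{t_{i\nu}}{n_ip_\nu}
\qquad\mbox{and}\qquad L=(N+1)^{(K+1)e}.
\]
There are at most $L$ tables with pattern $d$. A multinomial coefficient with total $n$ and proportions $f$ lies between $(n+1)^{-e}$ and 1 times $\exp(-n\sum f_\nu\log f_\nu)$. Hence
\begin{equation}
L^{-1}\exp(-G(t))\le P_d(t)\le L\exp(-G(t)).
\label{types}
\end{equation}
Pinsker's inequality and $\log x\le x-1$ give
\begin{equation}
\frac12\sum_in_i\|\delta_i\|^2\le G(t)\le\sum_{i,\nu}n_i\delta_{i\nu}^2/p_\nu.
\label{pinsker}
\end{equation}

A {\em configuration of cost $\beta$} for $\varphi$ and $d$ consists of real tables $x^0,x^1,\ldots,x^k$ with all entries at least 3 such that
\begin{itemize}
\item $x^0$ is a convex combination of $x^1,\ldots,x^k$;
\item $\varphi=1$ at all tables within distance 3 of $x^0$, and $\varphi=0$ at all tables within distance 3 of one of $x^1,\ldots,x^k$;
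\item the maximum of $G$ over all these tables is $\beta$.
\end{itemize}

\begin{lemma}\label{lem:free}
Given a configuration of cost $\beta$, there is a test $\psi$ of the form (\ref{move}) that equals 1 on $B=\{t:G(t)\ge\beta+4\log L\}$, and for which the support of $\mu$ affinely spans the real tables.
\end{lemma}

\begin{proof}
Let $t^0$ be a table within distance 1 of $x^0$. Let $U$ be the set of tables within distance 3 of one of $x^1,\ldots,x^k$. A real table $x$ within distance 1 of $t^0$ is a convex combination of the real tables $x^j+(x-x^0)$. By Lemma~\ref{lem:round} it lies in the convex hull of $U$.

Put $m=\exp(-\beta)/L$. By (\ref{types}), $P_d\ge m$ at $t^0$ and on $U$, while $P_d(B)\le m/L<m/(N+1)$. Let $\mu_1=(1-\varphi)P_d$ on $B$, with mass $m_1$ and mean $\bar t$, taking $\bar t=t^0$ if $m_1=0$. The point
\[
x=t^0-\frac{m_1}{m-m_1}(\bar t-t^0)
\]
is at distance less than 1 from $t^0$. It is thus in the relative interior of the hull of $U$, and it is the mean of a probability distribution $\lambda$ that is positive on all of $U$. The measure $\mu=\mu_1+(m-m_1)\lambda$ has mass $m$ and mean $t^0$. The sets $B$, $U$ and $\{t^0\}$ are disjoint, so (\ref{move}) takes values in $[0,1]$ and equals 1 on $B$.
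\end{proof}

\begin{lemma}\label{lem:suff}
Let $a_N\ge\log N$. Suppose that for each $e\ge e_0$, along every sequence of patterns with $N\to\infty$ and $d/N$ tending to a vector with $e$ positive entries, there are eventually configurations of cost $O(a_N)$. Then $\varphi_N$ is improvable from $e_0$ categories at rate $a_N$.
\end{lemma}

\begin{proof}
On each pattern that has a configuration, apply Lemma~\ref{lem:free} to one of least cost. Leave $\varphi_N$ unchanged on the other patterns. Then (i) follows from (\ref{gain}).

By compactness, for fixed $e\ge e_0$ and $\epsilon>0$ and all large $N$, every pattern with $e$ blocks of size at least $\epsilon N/2$ has a configuration, and the least costs are uniformly $O(a_N)$. Under the alternatives in (iii) the pattern is of this kind with probability tending to one, and $\|f_i-F_i\|=O_P(N^{-1/2})$, both uniformly. For large $M$ the lower bound in (\ref{pinsker}) then puts the table in $B$. This proves (iii).

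For (ii), choose $e_0$ common atoms on which the $F_i$ are not all proportional, and a modified pattern with $e_0$ blocks. At these atoms $\log g^t$ is a nonconstant affine function on the real tables. It is therefore nonconstant on the support of $\mu$. The integrand in (\ref{gain}) is then positive on a set of positive measure.
\end{proof}

The next lemma is the main step. It shows that averaging tables places no restriction on their cycles.

\begin{lemma}\label{lem:cycle}
Let $a^0,\ldots,a^k$ be skew matrices with $r(a^0)=\sum_{j\ge1}\lambda_jr(a^j)$ for some probability vector $\lambda$. Let $d/N$ tend to a vector with $e\ge2K+2$ positive entries. For large $N$ there are real tables $x^0$ and $x^{j,\pm}$, all with $\delta_i=O(N^{-1/4})$, such that
\[
x^0=\sum_{j\ge1}\lambda_j\frac{x^{j,+}+x^{j,-}}2,\qquad
\sqrt NA(x^0)\to a^0,\qquad \sqrt NA(x^{j,\pm})\to a^j .
\]
\end{lemma}

\begin{proof}
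Let ${\cal E}$ be the space of vectors with sum zero that vanish beyond coordinate $2K+2$. If $w,w'\in{\cal E}$ and $w$ has partial sums $D_\nu$, with $D_0=0$, then
\[
\omega(w,w')=\sum_\nu w'_\nu(D_{\nu-1}+D_\nu).
\]
This vanishes for all $w'\in{\cal E}$ exactly when $D_{\nu-1}+D_\nu$ is constant for $\nu\le2K+2$. That happens exactly when $w$ is a multiple of $(1,-1,\ldots,1,-1,0,\ldots,0)$. Since the scores $b_\nu$ increase strictly, there is such a multiple $\kappa$, bounded in $N$, with $\omega(p,\kappa)=\sum b_\nu\kappa_\nu=1$.

The form $\omega$ thus has rank $2K$ on ${\cal E}$. There are $K$ mutually $\omega$-orthogonal pairs $y_l,y'_l\in{\cal E}$ with $\omega(y_l,y'_l)=1$. Given a cycle $\sum_lr^l\wedge q^l$ with $r^l,q^l\in\rho^\perp$, the vectors $w_i=\sum_l(r^l_iy_l+q^l_iy'_l)$ have that cycle as their matrix of $\omega$-products, and $\sum\rho_iw_i=0$. At most $\lfloor K/2\rfloor$ pairs are needed.

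Let $\gamma^j=a^j-\partial r(a^j)$. Represent $\gamma^0$ by vectors $w_i^0$ using the first $\lfloor K/2\rfloor$ pairs. Represent each $\gamma^j-\gamma^0$ by vectors $w_i^j$ using the other pairs. For either sign the vectors $w_i^0\pm w_i^j$ then represent $\gamma^j$.

Replace every vector $w$ by $w-\omega(p,w)\kappa$. This keeps all $\omega$-products and makes $\omega(p,w)=0$. Then subtract from each family $(w_i^j)_i$ and from each vector $r(a^j)$ its mean with weights $n_i/N$. These means tend to zero. Call the centered vectors $\tilde r^j$, so that still $\tilde r^0=\sum\lambda_j\tilde r^j$. Define real tables with rows $n_i(p+\delta_i)$, where
\[
\delta_i=N^{-1/4}w_i^0+N^{-1/2}\tilde r_i^0\kappa
\quad\mbox{or}\quad
\delta_i=N^{-1/4}(w_i^0\pm w_i^j)+N^{-1/2}\tilde r_i^j\kappa .
\]
They have the right margins and satisfy the averaging identity. By (\ref{decomp}), $\sqrt NA$ equals $\partial\tilde r^j+\gamma^j+o(1)$, with $j=0$ in the first case.
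\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}(b)]
Let $\Omega'$ be the sum of ${\cal C}$ and the convex hull of the interior of $\Omega$. If $\Omega'\subset\Omega$, then $\Omega$ is the closure of $\Omega'$ and we are in case (a). So there are $z^0\notin\Omega$ and interior points $z^1,\ldots,z^k$ such that $r(z^0)$ is a convex combination of the $r(z^j)$.

Take a sequence of patterns as in Lemma~\ref{lem:suff} with $e\ge2K+2$. Apply Lemma~\ref{lem:cycle} with $a^j=z^j\lim s$. Tables within distance 3 of $x^0$ have $Z\to z^0$ and are eventually rejected. Those within distance 3 of $x^{j,\pm}$ have $Z\to z^j$ and are eventually accepted. By (\ref{pinsker}) this configuration has cost $O(\sqrt N)$, and Lemma~\ref{lem:suff} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}(c)]
An untied outcome is a table with $N$ columns, and for it $s^2\to1/3$. To compare real tables with different patterns, spread each column uniformly over its interval of ranks in $[0,N]$. Row $i$, divided by $n_i$, then has a continuous distribution function $\Phi_i$. We call $(\Phi_i)$ the profile. Since $A_{ij}=2\int\Phi_id\Phi_j-1$, integration by parts shows that $A$ is Lipschitz in the profile for the supremum norm.

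Apply Lemma~\ref{lem:cycle} to $2K+2$ nearly equal blocks, with $a^j=z^j/\sqrt3$ and $z^j$ as above. Divide each column of $x^0$ equally among its ranks. Lemma~\ref{lem:round} rounds the result to an untied outcome whose profile is within $O(1/N)$ of that of $x^0$.

Let $l=\lfloor N^{1/3}\rfloor$. Call the ranks divisible by $l+1$ separators, and the runs of other ranks cells. Merge the columns of our outcome within each cell, obtaining a table $t^0$. Its entries in cells of length $l$ are $\rho_il(1+o(1))$. For each $j$ and sign, divide each column of $x^{j,\pm}-x^0$ equally among the cells of length $l$ inside the corresponding block, and add the result to $t^0$. The added entries are $O(lN^{-1/4})$. We obtain real tables with the margins and separator columns of $t^0$, with weighted mean $t^0$, and with profiles within $O(l/N)$ of those of $x^{j,\pm}$. By Lemma~\ref{lem:round}, $t^0$ is the mean of a probability distribution $\mu$ on tables with these same properties.

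Let $O_t$ be the set of untied outcomes that merge to $t$. Their profiles are within $O(l/N)=o(N^{-1/2})$ of that of $t$. For large $N$, therefore, $\varphi_N=1$ on $O_{t^0}$, and $\varphi_N=0$ on $O_t$ whenever $\mu(t)>0$. Raise $\varphi_N$ by $\mu(t)/|O_t|$ on each such $O_t$, and lower it by $1/|O_{t^0}|$ on $O_{t^0}$.

For continuous $F_i$ the average probability of the outcomes in $O_t$ is a constant, the same for all these $t$, times
\[
\int\prod_{{\rm cells}\ \nu}\ \prod_iF_i(I_\nu)^{t_{i\nu}} .
\]
The integral is over the increasing values of the separators, each with the distribution of its sample, and the $I_\nu$ are the intervals they cut out. As in (\ref{gain}), the power does not decrease. Under $H$ all outcomes are equally likely, so the size is unchanged.

For strictness, fix $t$ with $\mu(t)>0$ and fix separator values in $(0,1)$. Take distributions on $[0,1]$ with positive constant density on each $I_\nu$. They are stochastically increasing in $i$ for a nonempty open set of masses. Since $t-t^0$ is nonzero with zero row sums, $\sum(t_{i\nu}-t^0_{i\nu})\log F_i(I_\nu)$ cannot vanish throughout that set. Where it does not vanish, the inequality of the means is strict for all nearby separator values.
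\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
Take a sequence of patterns as in Lemma~\ref{lem:suff} with $e\ge3$. On the plane of vectors with sum zero in the first three coordinates, $\omega$ is nondegenerate and $\omega(p,\cdot)\ne0$. Choose $\kappa,w$ in this plane, bounded in $N$, with
\[
\omega(p,\kappa)=1,\qquad\omega(p,w)=0,\qquad\omega(\kappa,w)=1.
\]
For bounded $r,q$ orthogonal to $(n_0,\ldots,n_K)$, let $x(r,q)$ be the real table with $\delta_i=sN^{-1/2}(r_i\kappa+q_iw)$. It is affine in $(r,q)$. By (\ref{decomp}) it has
\begin{equation}
Z=\partial r+sN^{-1/2}\,r\wedge q .
\label{local}
\end{equation}

On $\rho^\perp$ put $\phi(r)=\ell_1(\partial r)$ and $\Psi(r,q)=\ell_1(r\wedge q)$. We may take $r^\ast\in\rho^\perp$. By $C_3$, $\phi(r^\ast)=1$ and the skew form $\Psi$ is nonzero. The kernel of $\Psi$ has codimension at least 2, so it does not contain the kernel of $\phi$. Hence there are $r',q'$ with $\phi(r')=0$ and $\Psi(r',q')=-1$. Fix $\eta>0$ so small that $\ell_h(\partial(r^\ast\pm\eta r'))<1$ for all $h\ne1$.

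Define $\phi_N,\Psi_N$ in the same way from $\ell_1^{N,d}$. Change $r^\ast,r',q'$ by $o(1)$ so that they are orthogonal to $(n_i)$, with $\phi_N(r^\ast)=1$ and $\phi_N(r')=0$. Let $\Lambda>0$ be a constant such that moving a real table by distance 3 changes $\ell_1^{N,d}(Z)$ by at most $\Lambda N^{-1/2}$. With $M=4\Lambda/(s\eta)$ put
\[
r^0=(1+2\Lambda N^{-1/2})r^\ast,\qquad
r^1=\eta r'-sMN^{-1/2}\Psi_N(r^\ast,q')\,r^\ast,
\]
\[
x^0=x(r^0,0),\qquad x^\pm=x(r^0\pm r^1,\pm Mq').
\]
Then $x^0$ is the midpoint of $x^\pm$, and at $x^0$ we have $\ell_1^{N,d}(Z)=1+2\Lambda N^{-1/2}$. At $x^\pm$ the two terms of order $N^{-1/2}$ containing $\Psi_N(r^\ast,q')$ cancel, and (\ref{local}) gives
\[
\ell_1^{N,d}(Z)=1+N^{-1/2}\big(2\Lambda-s\eta M+o(1)\big)
=1-N^{-1/2}\big(2\Lambda+o(1)\big).
\]
The other forms have limits below 1 at $x^\pm$. For large $N$ this is a configuration, and by (\ref{pinsker}) its cost is $O(1)$. Lemma~\ref{lem:suff} applies with $a_N=\log N$.
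\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Use the last construction for Steel's test with three nearly equal blocks, and apply the proof of Lemma~\ref{lem:free} with $\mu_1=0$. The test of $H$ then changes only within distance 3 of $x^0$ and $x^\pm$. At these tables all $f_i$ have the same limit, so the limit of $s$ is the same for every subfamily of samples. The standardized statistic of treatment 1, with the sign used for rejection, tends to $c$. The others have limits of order $\eta$.

The limiting critical value of a proper subset $J$ lies strictly between 0 and $c$. For small $\eta$ and large $N$, the test of such a $J$ therefore rejects at these tables exactly when $1\in J$. There the closed procedure rejects $H_1$ exactly when the test of $H$ rejects, and it rejects no other $H_i$. Replacing the test of $H$ thus adds (\ref{gain}) to the probability of rejecting $H_1$ and leaves the other decisions unchanged. This gain is positive as in Lemma~\ref{lem:suff}.

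Do the same for each treatment. For small $\eta$ the sets of tables involved are disjoint. The new test of $H$ has the old size, so the closure principle still gives strong control.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\bar\ell_h$ be the limiting forms of the test, computed with $n_i/N$ in place of $\rho_i$. We first note that
\begin{equation}
\ell_h^{N,d}-\bar\ell_h=O(N^{-1/3})
\label{rate}
\end{equation}
uniformly for $d/N$ near $p^0$.

The conditional covariances of $Z$ differ by $O(1/N)$ from those in (\ref{clt}), taken at $n_i/N$. The two corresponding normal vectors can thus be coupled with a normal difference of size $O(N^{-1/2})$. For the exact distribution, Stirling's formula shows that $P_d(t)$ is proportional to
\[
\exp\Big(-\sum_{i,\nu}\frac{(t_{i\nu}-n_ip_\nu)^2}{2n_ip_\nu}\Big)\big(1+O(N^{-1/2}\log^3N)\big)
\]
within distance $\sqrt N\log N$ of $(n_ip_\nu)$. There the quadratic term of (\ref{decomp}) contributes $O(N^{-1/2}\log^2N)$ to $Z$. The other tables are negligible by (\ref{types}) and (\ref{pinsker}). Comparing sums with integrals, the distribution function of the standardized test statistic is within $O(N^{-1/2}\log^3N)$ of that of the corresponding normal maximum. The density of that maximum is bounded, and it is bounded away from zero near $c$. This gives (\ref{rate}) for both kinds of critical value.

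Let $s_0$ be the value of $s$ at $p^0$, let $y_i=\sqrt N\omega(p^0,f_i)/s_0$, and put $\zeta_h=\bar\ell_h(\partial y)$. Under $p^0$ each $\zeta_h$ is a sum of independent centered terms of size $O(N^{-1/2})$, with variance bounded away from zero. Let ${\cal G}$ be the event $\max_i\|f_i-p^0\|\le N^{-1/3}$. By Hoeffding's inequality its complement has probability $O(\exp(-c'N^{1/3}))$ for some $c'>0$. On ${\cal G}$, expanding $\omega(f_i,f_j)$ at $p^0$ and using (\ref{rate}) gives
\[
\ell_h^{N,d}(Z)=\zeta_h+O(N^{-1/6}).
\]

Put $D=\psi_N-\varphi_N$, $\theta=N^{1/7}$ and
\[
Y=\sum_{h\le S}\exp\big(\theta(\zeta_h-1)\big)-1 .
\]
Each exponential is a positive multiple of the likelihood ratio of an alternative, so $E_0(DY)\ge0$. Let $\tau=\log(2S)/\theta$. On ${\cal G}$ and for large $N$ there are three cases.
\begin{itemize}
\item If $\max\zeta_h\le1-\tau$, then $\varphi_N=0$, $D\ge0$ and $Y\le-1/2$.
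\item If $\max\zeta_h\ge1+\tau$, then $\varphi_N=1$, $D\le0$ and $Y\ge1$.
\item Otherwise $|Y|\le2S^2$. By the Berry--Esseen theorem this case has probability $O(1/\theta)$.
\end{itemize}
Since $E_0Y^2\le\exp(O(\theta^2))$ and $\theta^2=o(N^{1/3})$, the complement of ${\cal G}$ contributes $o(1/\theta)$ by the Cauchy--Schwarz inequality. Altogether
\[
0\le E_0(DY)\le-\tfrac12E_0|D|+O(1/\theta),
\]
which is the first claim.

For the alternatives in the second claim the likelihood ratio has second moment $\prod_i(1+\chi^2(F_i,p^0))^{n_i}\le N^{1/8}$. Hence $(ED)^2\le N^{1/8}E_0|D|\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BergerSackrowitz97} Berger, V. and Sackrowitz, H. (1997). Improving tests for superior treatment in contingency tables. {\em J. Amer. Statist. Assoc.} 92, 700--705.

\bibitem{Birnbaum55} Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\em Ann. Math. Statist.} 26, 21--36.

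\bibitem{BrownHett02} Brown, B.M. and Hettmansperger, T.P. (2002). Kruskal--Wallis, multiple comparisons and Efron dice. {\em Aust. N. Z. J. Stat.} 44, 427--438.

\bibitem{Brunner18} Brunner, E., Konietschke, F., Bathke, A.C. and Pauly, M. (2018). Ranks and pseudo-ranks: paradoxical results of rank tests. arXiv:1802.05650.

\bibitem{CS91} Cohen, A. and Sackrowitz, H.B. (1991). Tests for independence in contingency tables with ordered categories. {\em J. Multivariate Anal.} 36, 56--67.

\bibitem{CS92} Cohen, A. and Sackrowitz, H.B. (1992). An evaluation of some tests of trend in contingency tables. {\em J. Amer. Statist. Assoc.} 87, 470--475.

\bibitem{Dunn64} Dunn, O.J. (1964). Multiple comparisons using rank sums. {\em Technometrics} 6, 241--252.

\bibitem{Dunnett55} Dunnett, C.W. (1955). A multiple comparison procedure for comparing several treatments with a control. {\em J. Amer. Statist. Assoc.} 50, 1096--1121.

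\bibitem{Dwass60} Dwass, M. (1960). Some $k$-sample rank-order tests. In {\em Contributions to Probability and Statistics}, Stanford University Press, 198--202.

\bibitem{FairleyPearl84} Fairley, D. and Pearl, D.K. (1984). The Bahadur efficiency of paired versus joint ranking procedures for pairwise multiple comparisons. {\em Comm. Statist. Theory Methods} 13, 1471--1481.

\bibitem{Fligner85} Fligner, M.A. (1985). Pairwise versus joint ranking: another look at the Kruskal--Wallis statistic. {\em Biometrika} 72, 705--709.

\bibitem{Hajek61} H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. {\em Ann. Math. Statist.} 32, 506--523.

\bibitem{Jonckheere54} Jonckheere, A.R. (1954). A distribution-free $k$-sample test against ordered alternatives. {\em Biometrika} 41, 133--145.

\bibitem{Konietschke12} Konietschke, F., Hothorn, L.A. and Brunner, E. (2012). Rank-based multiple test procedures and simultaneous confidence intervals. {\em Electron. J. Stat.} 6, 738--759.

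\bibitem{KoziolReid77} Koziol, J.A. and Reid, N. (1977). On the asymptotic equivalence of two ranking methods for $K$-sample linear rank statistics. {\em Ann. Statist.} 5, 1099--1106.

\bibitem{Marcus76} Marcus, R., Peritz, E. and Gabriel, K.R. (1976). On closed testing procedures with special reference to ordered analysis of variance. {\em Biometrika} 63, 655--660.

\bibitem{MatthesTruax67} Matthes, T.K. and Truax, D.R. (1967). Tests of composite hypotheses for the multivariate exponential family. {\em Ann. Math. Statist.} 38, 681--697.

\bibitem{Oude80} Oude Voshaar, J.H. (1980). $(k-1)$-mean significance levels of nonparametric multiple comparisons procedures. {\em Ann. Statist.} 8, 75--86.

\bibitem{Scholz23} Scholz, F.W. (2023). On Steel's test with ties. arXiv:2308.05873.

\bibitem{Schrijver03} Schrijver, A. (2003). {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, Berlin.

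\bibitem{Steel59} Steel, R.G.D. (1959). A multiple comparison rank sum test: treatments versus control. {\em Biometrics} 15, 560--572.

\bibitem{Steel60} Steel, R.G.D. (1960). A rank sum test for comparing all pairs of treatments. {\em Technometrics} 2, 197--207.

\bibitem{Stein56} Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. {\em Ann. Math. Statist.} 27, 616--623.

\bibitem{Terpstra52} Terpstra, T.J. (1952). The asymptotic normality and consistency of Kendall's test against trend, when ties are present in one ranking. {\em Indag. Math.} 14, 327--333.

\end{thebibliography}
\end{document}
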